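# A short proof of Seidman's theorem on normal cones to infinite intersections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a subset of a Banach space defined by an arbitrary family of Fréchet differentiable inequality constraints. Assume that the derivatives are normalized and equicontinuous at a given point, and that an interiority qualification holds there. Seidman showed that each basic normal at that point is also normal to the cones obtained by linearizing the almost active constraints. We give a short proof using only the definition of the normal cone and the mean value theorem.

**Key words:** Basic normal cone, infinite constraint system, almost active constraint.

**AMS subject classifications.** 49J52, 90C34.

## 1 Introduction

If a Fréchet differentiable function $f$ has a local minimum at $\bar x$ on the set

$$\mathcal A=\{x:\varphi(x)\ge0\text{ for all }\varphi\in\Phi\},\tag{1}$$

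then $-f'(\bar x)$ lies in the basic normal cone $N(\bar x;\mathcal A)$. To use this condition one needs an upper bound for the cone in terms of the derivatives $\varphi'(\bar x)$. For infinite $\Phi$, the constraints which vanish at $\bar x$ do not suffice.

**Example 1.1** (after [9, Example 1.2]). In $\mathbb R^2$ take $\bar x=0$ and $\varphi_n(x)=x_2+x_1^2+1/n$ for $n\ge1$. Every $\varphi_n$ is positive at $0$, yet $\mathcal A=\{x_2\ge-x_1^2\}$ has the nonzero normal $(0,-1)$ there.

One therefore linearizes all the constraints which are small at $\bar x$, setting

$$\Phi^\omega=\{\varphi\in\Phi:\varphi(\bar x)\le\omega\},\qquad \mathcal B^\omega=\{h:\langle\varphi'(\bar x),h\rangle\ge0\text{ for all }\varphi\in\Phi^\omega\}.\tag{2}$$

Seidman [9, Theorem 3.1] proved that

$$N(\bar x;\mathcal A)\subset\bigcap_{\omega>0}N(0;\mathcal B^\omega)\tag{3}$$

in any Banach space, provided that the derivatives have norm one at $\bar x$, are equicontinuous there, and some $\mathcal B^\omega$ has an interior point. Even for finite $\Phi$, the last condition cannot simply be omitted.

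**Example 1.2.** The constraints $x_2-x_1^2\ge0$ and $-x_2\ge0$ give $\mathcal A=\{0\}$, so every vector is normal to $\mathcal A$. Each $\mathcal B^\omega$ is the horizontal axis, and (3) fails.

Our purpose is a simpler proof of (3) under the same hypotheses. The argument in [9] first establishes a quantitative inclusion of bounded sets of $\varepsilon$-normals to $\mathcal A$ in the $3\varepsilon$-normals to $\mathcal B^\omega$. This must control all directions at once, on a ball whose radius depends on $\varepsilon$, on $\omega$ and on a norm bound. The bound is then supplied by uniform boundedness, and the sequence defining a basic normal is reindexed to fit the radii.

All of these steps can be dropped. Weak-* convergence is tested on one vector at a time, so we fix a single direction on which a given basic normal is positive. Short steps in that direction leave $\mathcal A$, and for each step we select one violated constraint. It must be almost active and must decrease along the step, which the qualification condition forbids. There is no radius to compute and no division into cases.

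The ingredients have earlier sources. From [9] we retain the tilt toward an interior direction, which goes back to the condition of Mangasarian and Fromovitz [5], and the two segments on which increments are estimated. Testing normals against a fixed direction that is feasible from all nearby points of the set is the idea behind hypertangents; see Rockafellar [8] and Clarke [3, §2.4]. Following a selected index to the limit is familiar from the theory of max functions [4]. Our contribution is their arrangement into a direct proof.

The closest later work is that of Mordukhovich and Nghia [7, Theorem 4.2], extended in [2]. They allow equality constraints with surjective derivative. Assuming bounded gradients, uniform strict differentiability and a perturbed Mangasarian–Fromovitz condition, they compute the normal cone exactly in terms of weak-* closed conical hulls. Our proof of (3) needs neither these hulls nor a separation theorem. In Section 4 we also recover their formula for systems of inequalities. [We claim no simplification of their treatment of equality constraints.]

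## 2 Setting, notation, hypotheses

Let $\mathcal X$ be a real Banach space and $\Omega\subset\mathcal X$. We use the normals of Mordukhovich [6], in the sequential form adopted in [9].

**Definition 2.1.** *Let $x\in\Omega$ and $\varepsilon\ge0$. The set $\hat N_\varepsilon(x;\Omega)$ consists of those $\xi\in\mathcal X^*$ for which $\limsup\langle\xi,z_k\rangle\le\varepsilon$ whenever $\|z_k\|=1$, $0<t_k\to0$ and $x+t_kz_k\in\Omega$.*

**Definition 2.2.** *The basic normal cone $N(\bar x;\Omega)$ consists of the weak-\* limits of sequences $\xi_k\in\hat N_{\varepsilon_k}(x_k;\Omega)$ with $\varepsilon_k\downarrow0$, $x_k\in\Omega$ and $x_k\to\bar x$.*

Constant sequences show that $\hat N_0(x;\Omega)\subset N(x;\Omega)$. Taking $z_k=v/\|v\|$ in Definition 2.1 shows that

$$\xi\in\hat N_\varepsilon(x;\Omega),\ \ \langle\xi,v\rangle>\varepsilon\|v\|\quad\Longrightarrow\quad x+tv\notin\Omega\ \text{ for all small }t>0.\tag{4}$$

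Now let $\mathcal U$ be a neighborhood of $\bar x\in\mathcal X$, and let $\Phi$ be any family of real functions on $\mathcal U$. Define $\mathcal A\subset\mathcal U$ by (1), define $\Phi^\omega$ and $\mathcal B^\omega$ by (2), and write $\xi^\varphi=\varphi'(\bar x)$. The hypotheses are those of [9]:

$$\text{Each }\varphi\in\Phi\text{ is Fréchet differentiable on }\mathcal U,\text{ and }\|\xi^\varphi\|=1.\tag{5}$$

$$\sup_{\varphi\in\Phi}\|\varphi'(x)-\xi^\varphi\|\to0\quad\text{as }x\to\bar x.\tag{6}$$

$$\text{There are }x_*\in\mathcal X\text{ and }\sigma,\omega_0>0\text{ with }\langle\xi^\varphi,x_*\rangle\ge\sigma\text{ for all }\varphi\in\Phi^{\omega_0}.\tag{7}$$

[Here (5) combines conditions (11) and (13) of [9], and (6) is condition (15) there. The qualification (16) of [9] asks that $\langle\xi^\varphi,x_*+x\rangle\ge0$ for $\|x\|\le\sigma$ and $\varphi\in\Phi^{\omega_0}$. Taking the infimum over $x$ gives (7).]

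## 3 Main theorem

**Theorem 3.1** (Seidman). *Under (5), (6), (7), the inclusion (3) holds. More precisely,*

$$\langle\bar\xi,h\rangle\le0\qquad\text{for all }\bar\xi\in N(\bar x;\mathcal A),\ \omega>0,\ h\in\mathcal B^\omega.\tag{8}$$

PROOF: Since $\mathcal B^\omega$ is a cone, (8) puts $\bar\xi$ in $\hat N_0(0;\mathcal B^\omega)\subset N(0;\mathcal B^\omega)$, so it suffices to prove (8).

Suppose $\langle\bar\xi,h\rangle>0$, and fix $s>0$ so small that $v=h+sx_*$ still has $\langle\bar\xi,v\rangle>0$. Take $\varepsilon_k,x_k,\xi_k$ for $\bar\xi$ as in Definition 2.2. For large $k$ we have $\langle\xi_k,v\rangle>\varepsilon_k\|v\|$, so (4) gives $t_k\in(0,1/k)$ with $y_k=x_k+t_kv\notin\mathcal A$. Both $x_k$ and $y_k$ tend to $\bar x$, so they eventually lie in an open ball about $\bar x$ inside $\mathcal U$. Some $\varphi_k\in\Phi$ then satisfies

$$\varphi_k(y_k)<0\le\varphi_k(x_k).$$

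The mean value theorem gives points $p_k\in[\bar x,y_k]$ and $q_k\in[x_k,y_k]$, both tending to $\bar x$, with

$$\varphi_k(\bar x)<\varphi_k(\bar x)-\varphi_k(y_k)=\langle\varphi_k'(p_k),\bar x-y_k\rangle\to0,\tag{9}$$

$$0>\frac{\varphi_k(y_k)-\varphi_k(x_k)}{t_k}=\langle\varphi_k'(q_k),v\rangle=\langle\xi^{\varphi_k},v\rangle+o(1).\tag{10}$$

The limits hold because, by (6), $\varphi_k'(p_k)$ and $\varphi_k'(q_k)$ differ by $o(1)$ in norm from the unit functional $\xi^{\varphi_k}$.

By (9), eventually $\varphi_k\in\Phi^\omega\cap\Phi^{\omega_0}$. Hence

$$\langle\xi^{\varphi_k},v\rangle=\langle\xi^{\varphi_k},h\rangle+s\langle\xi^{\varphi_k},x_*\rangle\ge s\sigma>0,$$

which contradicts (10). ■

## 4 Further remarks

The proof of Theorem 3.1 is complete, and nothing below is needed for it. We first show that (3) is an equality. This is the inequality case of the formula in [7, Theorem 4.2], and it contains [9, Corollary 4.1], where $\mathcal X$ is assumed reflexive. Let $\mathcal K^\omega$ be the weak-* closed convex cone generated by $\{0\}\cup\{\xi^\varphi:\varphi\in\Phi^\omega\}$.

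**Corollary 4.1.** *If $\bar x\in\mathcal A$ and (5), (6), (7) hold, then*

$$\hat N_0(\bar x;\mathcal A)=N(\bar x;\mathcal A)=\bigcap_{\omega>0}N(0;\mathcal B^\omega)=-\bigcap_{\omega>0}\mathcal K^\omega .$$

PROOF: The basic normal cone at $0$ to a convex cone consists of the functionals which are nonpositive on it [6, Prop. 1.5]. By the bipolar theorem, these functionals for $\mathcal B^\omega$ form $-\mathcal K^\omega$. In view of Theorem 3.1, it remains to show that any $\xi$ which is nonpositive on every $\mathcal B^\omega$ lies in $\hat N_0(\bar x;\mathcal A)$.

Let $\bar x+t_kz_k\in\mathcal A$ with $\|z_k\|=1$ and $0<t_k\to0$, and fix $\eta>0$. For large $k$ we have $\eta t_k\le\omega_0$ and, by (6) and the mean value theorem,

$$0\le\varphi(\bar x+t_kz_k)\le\varphi(\bar x)+t_k\langle\xi^\varphi,z_k\rangle+\eta t_k\qquad\text{for all }\varphi\in\Phi.\tag{11}$$

For $\varphi\in\Phi^{\eta t_k}$ this gives $\langle\xi^\varphi,z_k\rangle\ge-2\eta$, so $z_k+(2\eta/\sigma)x_*\in\mathcal B^{\eta t_k}$ by (7). Thus $\limsup\langle\xi,z_k\rangle\le(2\eta/\sigma)|\langle\xi,x_*\rangle|$, and $\eta$ is arbitrary. ■

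The version with a weaker norm, [9, Theorem 4.3], also follows from (8).

**Corollary 4.2.** *Assume (5) and (6), and let $\mathcal X$ be continuously and densely embedded in a Banach space $\mathcal Y$. Suppose there are $x_*\in\mathcal X$ and $\rho,\omega_0>0$ such that*

$$x_*+x\in\mathcal B^{\omega_0}\quad\text{whenever }x\in\mathcal X,\ \|x\|_{\mathcal Y}\le\rho.\tag{12}$$

*Then each $\xi^\varphi$ with $\varphi\in\Phi^{\omega_0}$ and each $\bar\xi\in N(\bar x;\mathcal A)$ extends to an element of $\mathcal Y^*$. For $0<\omega\le\omega_0$, the extension of $\bar\xi$ is nonpositive on*

$$\hat{\mathcal B}^\omega=\{y\in\mathcal Y:\langle\xi^\varphi,y\rangle\ge0\text{ for all }\varphi\in\Phi^\omega\}.$$

PROOF: By (12), $\mathcal B^{\omega_0}$ contains an $\mathcal X$-ball about $x_*$, so (7) holds and (8) is available. Let $\zeta$ be $-\bar\xi$ or one of the $\xi^\varphi$ with $\varphi\in\Phi^{\omega_0}$. Then $\zeta\ge0$ on $\mathcal B^{\omega_0}$, so (12) gives

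$$\rho\,|\langle\zeta,x\rangle|\le\langle\zeta,x_*\rangle\|x\|_{\mathcal Y}\qquad(x\in\mathcal X).$$

Hence $\zeta$ extends to $\mathcal Y$ with the same bound. Given $y\in\hat{\mathcal B}^\omega$, choose $x_n\in\mathcal X$ with $d_n=\|x_n-y\|_{\mathcal Y}\to0$. The bound shows that $x_n+(d_n/\rho)x_*\in\mathcal B^\omega$. Apply (8) to these points and let $n\to\infty$. ■

**Remark 4.3.** Conditions (5) and (6) entered the proof of Theorem 3.1 only through (9) and (10). The theorem therefore remains true, still assuming (7), if they are replaced by two weaker conditions:

1. The functions $\varphi\in\Phi$ are equicontinuous at $\bar x$.
2. There are $\xi^\varphi\in\mathcal X^*$, used in place of $\varphi'(\bar x)$, such that for each fixed $v\in\mathcal X$,

$$\sup_{\varphi\in\Phi}\left|\frac{\varphi(x+tv)-\varphi(x)}{t}-\langle\xi^\varphi,v\rangle\right|\to0\qquad\text{as }x\to\bar x,\ t\downarrow0.$$

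No uniformity in $v$ is required. [Related directional hypotheses are used for multiplier rules by Bachir and Blot [1].]

Both conditions hold in the setting of [7], where the $\xi^\varphi$ are bounded and

$$\varphi(y)-\varphi(x)=\langle\xi^\varphi,y-x\rangle+o(\|y-x\|)\qquad\text{as }x,y\to\bar x,$$

uniformly in $\varphi$. This expansion also gives (11), so the proof of Corollary 4.1 applies in that setting as well. ■
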